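# Integral Proportional Allocation: Distributed Random Matchings with Near-Optimal Weight and Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional allocation is a distributed algorithm that computes a fractional bipartite matching with large weight and well-spread edge values. What a system serves is an integral matching, and the entropy of its law can be far smaller than the fractional solution suggests. We show that the integral problem also has a fast distributed solution. For arbitrary capacities, nonnegative weights and any $\lambda\ge0$, we sample a feasible matching whose expected weight plus $\lambda$ times its Shannon entropy is at least $1-\delta$ times the maximum over all distributions on matchings. The algorithm takes $\mathrm{poly}(\log n/\delta)$ rounds with short messages and does near-linear work. The round bound does not depend on the degrees, the capacities, the weights or $\lambda$. With inverse polynomial $\delta$, the same algorithm samples weighted perfect matchings. The result is thus a distributed strengthening of the Jerrum–Sinclair–Vigoda theorem, and it includes a short proof of that theorem.

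## 1. Introduction

Bipartite matching with capacities is the standard model for assigning ad impressions to advertisers, jobs to servers and users to products. The graphs are often too large for one machine, and weight is not the only concern. A deterministic allocation shows each advertiser the same audience every time, so one also wants the allocation to be as random as its weight permits.

Agrawal, Mirrokni and Zadimoghaddam (2018) addressed both concerns with *proportional allocation*. Each advertiser has a score, impressions are split in proportion to the scores, and a score moves up or down according to the advertiser's load. They proved that this process approximately maximizes $\sum_e r_ex_e+\lambda\sum_e x_e\ln(1/x_e)$ over fractional matchings $x$.

This leaves the integral question open. Independent rounding works only when capacities are large. Moreover, $\sum_e x_e\ln(1/x_e)$ is not the entropy of the matching that is served. On a long even cycle with $x\equiv1/2$, this sum is linear in the length, while the only distribution with these marginals is supported on two matchings. Their round bound also grows with the ratio of the largest weight to the smallest.

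We solve the integral problem, with the true entropy as the objective and with no dependence on the weight ratio. The optimal law is the Gibbs distribution, which gives a matching $M$ probability proportional to $e^{r(M)/\lambda}$. For small $\lambda$ its edge activities are huge and local Markov chains mix slowly. Sampling from it then includes sampling perfect matchings.

Our algorithm applies the up-or-down rule of proportional allocation to a random integral matching, with scores on both sides of the graph. Three facts make this work.

1. The rule keeps a small fraction of every vertex's capacity unused in expectation, whatever the other vertices do.
2. In a bipartite graph, this slack forces the rescaled activities to be small, however large $e^{r_e/\lambda}$ is.
3. With small activities, a local chain mixes in polylogarithmic parallel time.

The chain therefore supplies the samples that the rule needs, and the rule keeps the chain fast. A duality argument shows that the slack costs only a small fraction of the objective.

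### 1.1. Related work

Later work on distributed fractional matching has improved the dependence on sparsity (Łącki et al., 2025) and on accuracy (Cohen & Roghani, 2026). Huang and Su (2023) find a $(1-\delta)$-approximate maximum weight matching in $\mathrm{poly}(\log n/\delta)$ rounds with short messages, even in general graphs. This is our objective at $\lambda=0$ with unit capacities. None of these results concerns the entropy of an integral solution.

The sampler of Jerrum and Sinclair (1989) takes time polynomial in the largest activity. At fixed activity there are now faster mixing bounds (Chen et al., 2025), near-linear-time samplers (Miao & Yin, 2026), and parallel algorithms of depth polynomial in the maximum degree (Harris et al., 2026). Fixed activity does not suffice here. Even without weights, a $(1-\delta)$-approximate matching can require a uniform activity of $2^{\Omega(1/\delta)}$ (Yoshida & Zhang, 2025).

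Arbitrary activities on bipartite graphs are handled by Jerrum, Sinclair and Vigoda (2004), and the permanent can now be approximated in $\tilde O(n^3)$ time (Chen et al., 2026). These algorithms are centralized and achieve a finer accuracy than we require. To our knowledge, neither polylogarithmic rounds with short messages nor near-linear work was known for our objective at all $\lambda$, even with unit capacities.

We use several existing ideas.

- The update rule and the shape of Lemma 3 come from Agrawal et al. (2018). Jiang and Walrand (2010) tune activities from samples.
- Kahn and Kayll (1997) showed that slack in the marginals bounds the activities. Vertex rescaling also appears in recent samplers for perfect matchings (Chen et al., 2026; Liu & Meng, 2026).
- Lemma 1 uses the coupling of Chen and Gu (2024). Our treatment of weight scales is modeled on Duan and Pettie (2014).
- Lemma 5 adapts the method of Chen et al. (2025). The parallel simulation follows Feng, Hayes and Yin (2021).
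- Lemma 6 combines exponential variables that cancel factorials, as in Barvinok (2007), with a two-scale argument in the style of Grunewald et al. (2009).

### 1.2. Organization of the paper

Section 2 states the problem and Section 3 describes the algorithm. Section 4 gives the main results and their proofs.

## 2. Problem Formulation

**Matchings.** Let $G=(A\cup I,E)$ be a simple bipartite graph with $n$ vertices and at least one edge. Each advertiser $a\in A$ has an integer capacity $C_a\ge1$, and each impression $i\in I$ has capacity $C_i=1$. For $M\subseteq E$, write $d_v=d_v(M)$ for the degree of $v$ in $M$. We call $M$ a *matching* if $d_v\le C_v$ for all $v$, and we call $v$ *free* if $d_v=0$. Edges have weights $r_e\ge0$, with maximum $r_{\max}$.

**High entropy integral matching.** For a distribution $\rho$ on edge sets, with Shannon entropy $H(\rho)$, let

$$\mathrm{Val}(\rho)=\mathbb E_\rho\, r(M)+\lambda H(\rho).$$

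Let $\mathrm{OPT}$ be the maximum of $\mathrm{Val}$ over distributions on matchings. For $\lambda>0$, the Gibbs variational principle gives

$$\mathrm{OPT}=\lambda\ln\sum_{M\text{ matching}}e^{r(M)/\lambda}. \tag{1}$$

Let $N$ be the largest size of a matching. Considering a heaviest edge, and a uniform subset of a largest matching, we get

$$\mathrm{OPT}\ge\max\{r_{\max},\ \lambda N\ln2\}. \tag{2}$$

In every random edge set below, impressions have degree at most one. There are at most $n^n$ such sets.

**Distributed model.** Each vertex knows its side, its capacity, its incident weights, and $n,\delta,\lambda,r_{\max}$. In one round it may send $O(\log(n/\delta))$ bits to each neighbor. Work counts arithmetic operations on real numbers.

## 3. Integral proportional allocation algorithm

**Parameters.** Given $\delta\in(0,1]$, let $1/\epsilon$ be an integer that is at least $20/\delta$. Let $L$ be an even integer that is at least $c\ln(n/\epsilon)$, for a large absolute constant $c$. Unless stated otherwise, we take the smallest such integers. Put

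$$B=\frac{8L}{\epsilon^2},\qquad K=\frac{8B}{\epsilon^2},\qquad \eta=\frac{\epsilon}{B},\qquad D=\frac L\epsilon,\qquad \alpha=\frac{\epsilon}{(B+2)^2}.$$

A quantity is *negligible* if it is at most $e^{-L}\,\mathrm{poly}(n,L,1/\epsilon)$, for a polynomial that does not depend on $c$. The choice of $c$ makes such quantities smaller than any prescribed power of $\epsilon/n$.

We assume $\lambda>0$ and $\lambda\ge\epsilon r_{\max}/n^2$. The proof of Theorem 1 removes this assumption.

**Vertex factors.** Call an advertiser *small* if $2\le C_a\le B$ and *large* if $C_a>B$. Define

$$g(\xi)=e^{-\xi-\alpha\xi^2}\,\mathbf 1[\alpha\le\xi\le1/\alpha],\qquad m_j=\frac1{j!}\int_0^\infty\xi^jg(\xi)\,d\xi .$$

For integers $k\ge0$, set

$$f_v(k)=\begin{cases}\mathbf 1[k\le1]&\text{if }C_v=1,\\ m_{C_v-k}/m_{C_v}&\text{if $v$ is small and }k\le C_v,\\ 0&\text{if $v$ is small and }k> C_v,\\ 1&\text{if $v$ is large.}\end{cases}$$

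Large capacities will be respected by concentration. For small advertisers, $f_v$ is a slight smoothing of the capacity constraint, which is needed in Lemma 6.

If $\Gamma$ has the Gamma distribution with shape $j+1$ and $j\le B$, then

$$0\le1-m_j\le\Pr[\Gamma<\alpha]+\Pr[\Gamma>1/\alpha]+\alpha\,\mathbb E\Gamma^2\le\alpha(j+2)^2\le\epsilon .$$

Hence, for every vertex,

$$f_v(0)=1,\qquad |\ln f_v(k)|\le2\epsilon\ \ (k\le C_v),\qquad \tfrac12\le\frac{f_v(k+1)}{f_v(k)}\le2\ \ (k<C_v). \tag{3}$$

For any integrable log-concave $g$ on $[0,\infty)$, the sequence $\frac1{j!}\int\xi^jg$ is log-concave (Borell, 1973). So each $f_v$ is log-concave, and its support is an interval.

Given *activities* $\gamma_e>0$, define a distribution on subsets of $E$ by

$$\mu_\gamma(M)=\frac1{Z_\gamma}\prod_{e\in M}\gamma_e\prod_vf_v(d_v(M)).$$

The empty set shows that $Z_\gamma\ge1$. With unit capacities, $\mu_\gamma$ is the monomer–dimer distribution.

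> **Algorithm 1** Sample$(\gamma)$
>
> 1. Each edge $e$ with $\gamma_e>e^{-L}$ generates *proposals* on $[0,T]$ as a Poisson process of rate $2\gamma_e$. Each proposal has an independent exponential lifetime of mean one. The horizon $T=\mathrm{poly}(L/\epsilon)$ is fixed in Section 4.3.
> 2. Start with $M=\emptyset$. A proposal on $e=ia$ is rejected if $i$ is matched at that time. Otherwise it is accepted with probability $f_a(d_a+1)/(2f_a(d_a))$, and $e$ then stays in $M$ for the proposal's lifetime.
> 3. Return $M$ at time $T$.

A *draw* is a run of Algorithm 1, after which any large advertiser that exceeds its capacity drops all its edges. A draw is always a matching.

The main algorithm keeps a temperature $\tau$, a price $y_v$ for every vertex and a working weight $\hat r_e$ for every edge. At all times the activities are

$$\gamma_{ia}=\exp\Big(\frac{\hat r_{ia}-y_i-y_a}{\tau}-L\Big). \tag{4}$$

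Thus $e^{-y_v/\tau}$ plays the role of a priority score.

> **Algorithm 2** Integral proportional allocation
>
> **Initialization:** Let $J\ge0$ be the least integer with $4D\,2^J\lambda\ge r_{\max}$. Set $\tau=2^J\lambda$, $\hat r=r$, and $y_v=2D\tau$ for all $v$.
>
> **for** $j=J,J-1,\dots,0$ **do**
>
> - Run $D/\eta$ phases if $j\ge1$, and $(2D+L/2)/\eta$ phases if $j=0$. A phase has two steps.
>   - **Step 1:** Take $B$ independent draws. Let $\mathrm{Alloc}_v$ be the average degree of $v$ in them.
>   - **Step 2:** Every vertex $v$ with $\mathrm{Alloc}_v<(1-3\epsilon)C_v$ lowers $y_v$ by $\eta\tau$. Every other vertex raises $y_v$ by $\eta\tau$.
> - If $j\ge1$, **rescale:** for each edge with $\hat r_{ia}>y_i+y_a$, set $\hat r_{ia}:=(\hat r_{ia}+y_i+y_a)/2$. Then halve $\tau$.
>
> **Output** one more draw.

## 4. Analysis

### 4.1. Main results

**Theorem 1.** *For every instance, every $\lambda\ge0$ and every $\delta\in(0,1]$, integral proportional allocation outputs a matching whose law $\rho$ satisfies*

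$$\mathbb E_\rho\, r(M)+\lambda H(\rho)\ \ge\ (1-\delta)\,\mathrm{OPT}.$$

*It takes $\mathrm{poly}(\log n/\delta)$ rounds. As a parallel algorithm it has depth $\mathrm{poly}(\log n/\delta)$ and work $(n+|E|)\,\mathrm{poly}(\log n/\delta)$.*

The proof relies on the following guarantee for the sampler.

**Theorem 2.** *Suppose $\sum_{e\ni v}\gamma_e\le K$ for every vertex $v$ that is not large. Then Algorithm 1 can be run in $\mathrm{poly}(L/\epsilon)$ rounds, and its output is within negligible total variation distance of $\mu_\gamma$.*

Two consequences follow for unit capacities.

**Corollary 1.** *For a bipartite graph with arbitrarily large activities $w_e\ge1$, the log-partition function $\ln\sum_M\prod_{e\in M}w_e$ of the monomer–dimer model can be estimated within a factor $1\pm\delta$, with high probability, in the depth and work of Theorem 1.*

**Corollary 2** (Jerrum, Sinclair & Vigoda, 2004). *Suppose a bipartite graph has a perfect matching and has activities $w_e\in[1,e^U]$. Then a perfect matching can be sampled with probability proportional to $\prod_{e\in M} w_e$, up to total variation error $\zeta$, in time $\mathrm{poly}(n,U,\log(1/\zeta))$.*

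Corollary 2 is a known result. We include it because it shows the strength of a polynomial dependence on $1/\delta$.

**Remark 1.** For $\lambda>0$, the gap $\mathrm{OPT}-\mathrm{Val}(\rho)$ is $\lambda$ times the relative entropy of $\rho$ from the Gibbs distribution. Closeness in total variation cannot be had in few rounds. On a long path with a perfect matching, unit weights and tiny $\lambda$, it would require a middle edge to learn whether it lies in that matching. We also note two limits of Theorem 1: its polynomial has large degree, and it does not cover nonbipartite graphs.

### 4.2. A primal-dual analysis of the prices (Proof of Theorem 1)

We assume Theorem 2 for now. Probabilities refer to $\mu_\gamma$ unless stated otherwise. The *slack* of a vertex is

$$s_v=1-\mathbb E d_v/C_v .$$

**Lemma 1.** *Suppose $d_v=k+1$ and $d_v=k$ both have positive probability. The two conditional laws have a coupling $(X,Y)$ whose degrees differ at exactly one vertex $u\neq v$. Moreover, $d_u(X)-d_u(Y)$ equals $+1$ if $u$ and $v$ are on opposite sides, and $-1$ otherwise.*

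*Proof.* We prove a more general claim by induction on $|E|$. Let all vertex factors be log-concave with interval support. Let $X$ and $Y$ follow two laws that differ only in the factor at $v$, which is $F(\cdot)$ for $X$ and $F(\cdot+1)$ for $Y$. We claim that they can be coupled so that $X\triangle Y$ is empty, or is an alternating trail that starts at $v$ with an edge of $X$.

If $v$ is isolated, the two laws coincide. Otherwise, note that the laws of $d_v$ are proportional to $c_kF(k)$ and $c_kF(k+1)$ for a common sequence $c_k$. Log-concavity gives $F(k)F(k'+1)\ge F(k')F(k+1)$ for $k>k'$. Hence $\mathbb E d_v(X)\ge\mathbb E d_v(Y)$, and some edge $e=vu$ has $\Pr[e\in X]\ge\Pr[e\in Y]$.

Couple the status of $e$ so that $e\in Y$ implies $e\in X$. Then delete $e$, shifting the factors at its endpoints in each copy that contains it.

- If the copies agree on $e$, apply the induction hypothesis at $v$.
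- If $e$ lies only in $X$, the factors at $v$ now agree. At $u$, the factor is $f_u(\cdot)$ for $Y$ and $f_u(\cdot+1)$ for $X$. Apply the hypothesis at $u$ with the roles exchanged.

This proves the claim. Now take $F=\mathbf 1[\,\cdot=k+1]$. A closed trail has even length and changes no degree, so the trail ends at some $u\ne v$. Its last edge lies in $X$ exactly when $u$ is on the opposite side. □

**Lemma 2.**

*(a) Every vertex satisfies $\sum_{u\ne v}|\mathrm{Cov}(d_u,d_v)|\le\mathrm{Var}(d_v)$.*

*(b) Every large advertiser satisfies $\mathrm{Var}(d_a)\le\mathbb E d_a$. If $s_a\ge\epsilon/2$, then $\Pr[d_a>C_a]\le e^{-L}$.*

*(c) Every edge satisfies $\Pr[e\in M]\le2\gamma_e$. If all slacks are at least $\epsilon/2$, then $\gamma_e\le8\epsilon^{-2}\Pr[e\in M]$, and the hypothesis of Theorem 2 holds.*

*Proof.* (a) Let $\phi_u(k)=\mathbb E[d_u\mid d_v=k]$. The support of $d_v$ is an interval, so Lemma 1 gives $\sum_{u\ne v}|\phi_u(k)-\phi_u(k')|\le|k-k'|$. With $d_v'$ an independent copy of $d_v$,

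$$\mathrm{Cov}(d_u,d_v)=\tfrac12\,\mathbb E\big[(d_v-d_v')(\phi_u(d_v)-\phi_u(d_v'))\big].$$

Summing absolute values over $u\neq v$ proves (a).

(b) Since $f_a\equiv1$, we can split $a$ into one unit-capacity advertiser per incident edge without changing the law. By Lemma 1 their degrees have nonpositive covariances, so $\mathrm{Var}(d_a)\le\mathbb E d_a$.

This holds for all activities. Therefore $\psi(t)=\ln\mathbb E e^{td_a}$ satisfies $\psi''\le\psi'$, and so $\psi(t)\le(e^t-1)\mathbb E d_a$ for $t\ge0$. Markov's inequality with $e^{-t}=1-\epsilon/2$ gives

$$\Pr[d_a>C_a]\le e^{-\epsilon^2C_a/8}\le e^{-L}.$$

(c) For $e=ia$,

$$\Pr[e\in M]=\gamma_e\,\mathbb E\Big[\mathbf 1[i\text{ free}]\,\frac{f_a(d_a+1)}{f_a(d_a)}\Big].$$

The ratio is at most $2$ and, by (3), at least $\frac12\mathbf 1[d_a<C_a]$. Lemma 1 applied at $i$ gives

$$\Pr[d_a<C_a\mid i\text{ free}]\ge\Pr[d_a<C_a]\ge s_a .$$

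So $\Pr[e\in M]\ge\gamma_es_is_a/2\ge\gamma_e\epsilon^2/8$. Summing at a vertex with $C_v\le B$ gives $\sum_{e\ni v}\gamma_e\le8C_v/\epsilon^2\le K$. □

Part (a) says that a vertex's own price affects its load at least as much as all other prices together. This lets it defend its slack.

**Lemma 3.** *Except with negligible probability, the following holds throughout Algorithm 2. Every vertex has $s_v\ge\epsilon/2$, and every vertex that has ever raised its price has $s_v\le6\epsilon$.*

*Proof.* Consider a rescaling first. By (4), it leaves every activity above $e^{-L}$ unchanged and keeps the others at most $e^{-L}$. By Lemma 2(c), the probability that $M$ uses an edge of the second kind is negligible, both before and after. Conditioned on using none, the two laws coincide. So each slack changes by at most a negligible amount $\omega$. Since $J=O(L)$, we may assume $J\omega\le\epsilon/2$.

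We show by induction that, after $k$ rescalings, the two bounds hold in the stronger forms $s_v\ge\epsilon-k\omega$ and $s_v\le5\epsilon+k\omega$. Initially all activities are at most $e^{-L}$, so all slacks are close to one, and no price has been raised.

Consider a phase that starts with the bounds in force. By Lemma 2(b,c) and Theorem 2, each draw is within negligible distance of $\mu_\gamma$. By Hoeffding's inequality, except with negligible probability,

$$|1-\mathrm{Alloc}_v/C_v-s_v|\le\epsilon\quad\text{for all }v. \tag{5}$$

Put $\sigma_v=1$ if $v$ lowers its price and $\sigma_v=-1$ otherwise. Interpolate between the old and new activities by $\gamma_{uv}e^{t\eta(\sigma_u+\sigma_v)}$ for $t\in[0,1]$. Along this path,

$$\frac{d}{dt}\mathbb E d_v=\eta\sum_u\sigma_u\mathrm{Cov}(d_u,d_v).$$

Lemma 2(a) therefore gives

$$0\le\sigma_v\,\frac{d}{dt}\mathbb E d_v\le2\eta\,\mathrm{Var}(d_v). \tag{6}$$

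If $v$ is not large, then $\mathrm{Var}(d_v)\le C_v^2/4$. If $v$ is large, then (6) and Lemma 2(b) give $\mathrm{Var}(d_v)\le\mathbb E d_v\le e^{2\eta}C_v$ along the path. In both cases $\mathrm{Var}(d_v)\le BC_v/2$, so $s_v$ changes by at most $\eta B=\epsilon$.

If $s_v<2\epsilon$, then $v$ raises its price by (5), and its slack does not fall by (6). Otherwise its new slack is at least $\epsilon$. This preserves the lower bound.

If $s_v>4\epsilon$, then $v$ lowers its price and its slack does not rise. Otherwise its new slack is at most $5\epsilon$. This preserves the upper bound, including for a vertex that raises its price for the first time.

A union bound over the $\mathrm{poly}(L/\epsilon)$ phases completes the proof. □

Call the price of a vertex that lowers its price in every phase the *floor*. No price is below the floor. In stage $j\ge1$ the floor falls from $2D\tau$ to $D\tau$. In the last stage it falls from $2D\lambda$ to $-\lambda L/2$.

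**Lemma 4.** *On the event of Lemma 3, the final working weights satisfy $(1-\epsilon)r_e\le\hat r_e\le r_e$.*

*Proof.* Lemma 2(c) gives $\gamma_e\le8/\epsilon^2\le e^L$. By (4), $\hat r_{ia}-y_i-y_a\le2\tau L$, so a rescaling at temperature $\tau$ lowers $\hat r_e$ by at most $\tau L$.

Let $\tau_e$ be the temperature at the first rescaling that changes $\hat r_e$. Both prices are then at least $D\tau_e$, so $r_e>2D\tau_e$. The total decrease is at most $2\tau_eL\le r_eL/D=\epsilon r_e$. □

**Proof of Theorem 1.** Work on the event of Lemma 3, and let $\mu$ and $Z$ be the final law and partition function. Put $p_v=y_v+\lambda L/2\ge0$, so that

$$\gamma_{ia}=e^{(\hat r_{ia}-p_i-p_a)/\lambda}.$$

A vertex with $p_v>0$ is above the floor. It has therefore raised its price at some point, and so $s_v\le6\epsilon$. Define the dual value

$$\Psi=\lambda\ln Z+\sum_vp_vC_v .$$

A set in the support of $\mu$ touches at most $N$ advertisers, since one edge from each of them forms a matching. By (2) and (3), every such set satisfies

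$$\lambda\Big|\sum_v\ln f_v(d_v)\Big|\le2\epsilon\lambda N\le3\epsilon\,\mathrm{OPT}. \tag{7}$$

Every matching lies in the support of $\mu$ and satisfies $e^{\hat r(M)/\lambda}\le e^{\sum_vp_vC_v/\lambda}\prod_{e\in M}\gamma_e$. Using Lemma 4, then (1) for the weights $\hat r$, and then (7),

$$(1-\epsilon)\mathrm{OPT}\le\lambda\ln\sum_{M\text{ matching}}e^{\hat r(M)/\lambda}\le\Psi+3\epsilon\,\mathrm{OPT}. \tag{8}$$

On the other hand, expanding $H(\mu)=-\mathbb E\ln\mu(M)$ and using $r\ge\hat r$ and $\ln Z\ge0$ gives

$$\begin{aligned}\mathrm{Val}(\mu)&\ge\lambda\ln Z+\sum_vp_vC_v(1-s_v)-\lambda\,\mathbb E\sum_v\ln f_v(d_v)\\&\ge(1-6\epsilon)\Psi-3\epsilon\,\mathrm{OPT}.\end{aligned} \tag{9}$$

Together, (8) and (9) yield

$$\mathrm{Val}(\mu)\ge(1-13\epsilon)\,\mathrm{OPT}. \tag{10}$$

Given the history of the algorithm, the last draw is within a negligible distance $\zeta$ of $\mu$. This changes the expected weight by at most $\zeta nr_{\max}$. By Fano's inequality, it changes the entropy by at most $\zeta n\ln n+2\sqrt\zeta$. By (2), the resulting loss is at most $\epsilon\,\mathrm{OPT}/2$.

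The function $\mathrm{Val}$ is concave and nonnegative, and the event of Lemma 3 fails with negligible probability. Averaging over histories gives $\mathrm{Val}(\rho)\ge(1-14\epsilon)\mathrm{OPT}$.

If the given $\lambda$ is below $\epsilon r_{\max}/n^2$, we run the algorithm with that value instead. This does not lower the optimum. It changes the value of any distribution by at most $\epsilon r_{\max}\le\epsilon\,\mathrm{OPT}$, because entropies are at most $n^2$. The case $\lambda=r_{\max}=0$ is trivial. The approximation factor is thus always at least $1-15\epsilon\ge1-\delta$.

There are $\mathrm{poly}(L/\epsilon)$ phases. Each needs $B$ draws and one bit per vertex to announce the price change. Theorem 2 gives the round bound. Each round involves only sorting, summing and comparing local data, which gives the bounds on work and depth. □

### 4.3. A log-Sobolev inequality: Proof of Theorem 2

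For a distribution $\mu$ on edge sets whose support is closed under taking subsets, define

$$\mathcal E(h)=\mathbb E\sum_{e\in M}\big(h(M)-h(M-e)\big)^2,\qquad \mathrm{Ent}(\phi)=\mathbb E[\phi\ln\phi]-\mathbb E\phi\,\ln\mathbb E\phi .$$

We use the following standard facts.

- **(F1)** On a finite probability space with smallest atom $\pi_*$, we have $\mathrm{Ent}(\phi^2)\le3\ln(1/\pi_*)\mathrm{Var}(\phi)$. This follows from the sharp constant $\ln(1/\pi_*-1)/(1-2\pi_*)$ of Diaconis and Saloff-Coste (1996).
- **(F2)** If a finite reversible chain has Dirichlet form $\mathcal E$ and $\mathrm{Ent}(h^2)\le\Lambda\mathcal E(h)$ for all $h$, then running it for time $t$ multiplies the relative entropy from equilibrium by at most $e^{-t/\Lambda}$ (same reference).
- **(F3)** With unit capacities, the polynomial $\sum_M\prod_{e\in M}\gamma_e\prod_{v\text{ free}}x_v$ has no zero at which all $x_v$ have positive real part (Heilmann & Lieb, 1972).
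- **(F4)** A polynomial with nonnegative coefficients, and with no zero at which all variables have positive imaginary part, is log-concave on the positive orthant (see Gurvits, 2009).
- **(F5)** A density proportional to $e^{-V}$ on a box, with $\nabla^2V\succeq2\alpha\,\mathrm{Id}$, satisfies $\mathrm{Ent}(\psi^2)\le\alpha^{-1}\mathbb E|\nabla\psi|^2$ for smooth $\psi$ (the criterion of Bakry & Émery, 1985).

We begin with unit capacities. Let $X_v$ be the partner of $v$ in $M$, with $X_v=\varnothing$ if $v$ is free.

**Lemma 5.** *Consider a bipartite graph with unit capacities. Suppose all activities are at least $\kappa\in(0,1]$, and $\sum_{e\ni v}\gamma_e\le R$ for all $v$, where $R\ge1$. Let $\Lambda_0=432R^3\ln((1+R)^2/\kappa)$. Then every function $h$ satisfies*

$$\text{(a)}\quad\sum_v\mathrm{Ent}\big(\mathbb E[h^2\mid X_v]\big)\le\Lambda_0\,\mathcal E(h),\qquad\qquad\text{(b)}\quad\mathrm{Ent}(h^2)\le\Lambda_0\,\mathcal E(h).$$

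*Proof.* Expanding the partition function at $v$ shows that $\Pr[v\text{ free}]\ge1/(1+R)$. The same holds in every subgraph. So every atom of $X_v$ has mass at least $\pi_*=\kappa/(1+R)^2$.

**Reduction to paths.** Put $\phi_v(u)=\mathbb E[h^2\mid X_v=u]^{1/2}$. By (F1),

$$\mathrm{Ent}\big(\mathbb E[h^2\mid X_v]\big)\le3\ln(1/\pi_*)\sum_u\Pr[X_v=u]\,\big(\phi_v(u)-\phi_v(\varnothing)\big)^2 .$$

Let $M$ and $M'$ be independent samples. Suppose $v$ is free in $M$ and matched to $u$ in $M'$. Then the component of $M\triangle M'$ containing $v$ is a path $P$ that starts at $v$.

Exchanging the two matchings along $P$ preserves $\mu(M)\mu(M')$. It maps this event bijectively to the event with the roles of $M$ and $M'$ reversed. So, conditioned on this event, $(M,M\triangle P)$ couples the laws given $X_v=\varnothing$ and $X_v=u$. The triangle inequality in $L^2$ now gives

$$\sum_v\mathrm{Ent}\big(\mathbb E[h^2\mid X_v]\big)\le3(1+R)\ln(1/\pi_*)\,\Phi, \tag{11}$$

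where

$$\Phi=\sum_{M,M',v}\mu(M)\mu(M')\big(h(M)-h(M\triangle P)\big)^2 .$$

The sum runs over triples in which $v$ is free in $M$ and matched in $M'$.

**Encoding the steps of a path.** Write $P=e_1,\dots,e_\ell$, starting at $v$. Its odd edges lie in $M'$ and its even edges lie in $M$. For each odd $j$, put $e=e_j$ and $e'=e_{j+1}$, and let $w$ be the endpoint of $e$ farther from $v$. Define

$$U=(M\triangle\{e_1,\dots,e_{j-1}\})-e',\qquad Q=M'\triangle\{e_1,\dots,e_j\}.$$

If $j=\ell$, then $e'$ is absent, and we set $\gamma_{e'}=1$ and $U+e'=U$. The sets $U+e$, $U+e'$ and $Q$ are matchings, and

$$\mu(M)\mu(M')=\mu(U)\mu(Q)\gamma_e\gamma_{e'} .$$

As $j$ increases, the steps from $U+e'$ to $U+e$ lead from $M$ to $M\triangle P$. Write $\nabla_eh(U)=h(U+e)-h(U)$. By Cauchy–Schwarz,

$$\big(h(M)-h(M\triangle P)\big)^2\le2\ell\sum_{j\text{ odd}}\big(\nabla_eh(U)^2+\nabla_{e'}h(U)^2\big).$$

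The tuple $(U,Q,w,e,e')$ determines $(M,M',v,j)$. Indeed, $P$ is the component of $(U\triangle Q)+e+e'$ that contains $w$, oriented so that $e$ precedes $w$.

Apart from $e$ and $e'$, the path $P$ consists of the paths of $U\triangle Q$ that start at their other endpoints. These endpoints are free in $U$. Fix $U$, draw $Q$ from $\mu$, and explore such a path. Whenever it needs an edge of $Q$, it stops with conditional probability at least $1/(1+R)$. It therefore uses at most $R$ edges of $Q$ in expectation, and its expected length is at most $2R$.

For fixed $(U,w,e,e')$, this shows that $\sum_Q\mu(Q)\,\ell\le2+4R\le6R$. Given one of the edges $e,e'$, there are two choices of $w$, and the activities of the other edge sum to at most $1+R$ and $R$ respectively. Therefore

$$\Phi\le2\cdot6R\cdot2(1+2R)\sum_U\mu(U)\sum_{e\text{ addable to }U}\gamma_e\nabla_eh(U)^2\le72R^2\,\mathcal E(h).$$

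With (11), this proves (a).

**From (a) to (b).** We use induction on the number $k$ of impressions; the case $k=0$ is trivial. Let $\mathcal E_i(h)$ be the contribution to $\mathcal E(h)$ of the edges at $i$, so that $\sum_i\mathcal E_i=\mathcal E$. Conditioning on $X_i$ leaves an instance with $k-1$ impressions that satisfies the same hypotheses. The chain rule for entropy gives

$$\mathrm{Ent}(h^2)\le\mathrm{Ent}\big(\mathbb E[h^2\mid X_i]\big)+\Lambda_0\big(\mathcal E(h)-\mathcal E_i(h)\big).$$

Averaging over $i$ and applying (a) proves (b). □

To handle capacities, we split each small advertiser into unit slots. Splitting alone would distort the law, because a matching has a varying number of slot assignments. An auxiliary variable cancels that number.

**Lemma 6.** *Assume the hypothesis of Theorem 2, and assume that all activities exceed $e^{-L}$. Then $\mu_\gamma$ satisfies $\mathrm{Ent}(h^2)\le\Lambda\mathcal E(h)$ for all $h$, with $\Lambda=\mathrm{poly}(L/\epsilon)$.*

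*Proof.* Replace each large advertiser by one unit-capacity vertex per incident edge. Replace each small advertiser $a$ by $C_a$ *slots*, each adjacent to all neighbors of $a$. For a matching $\hat M$ of the new graph, let $j_a$ be the number of free slots of $a$.

Introduce one variable $\xi_a$ per small advertiser, and give $(\xi,\hat M)$ a joint density proportional to

$$\prod_{a\text{ small}}g(\xi_a)\,\xi_a^{j_a}\prod_{e\in\hat M}\gamma_e .$$

Integrating over $\xi_a$ gives $j_a!\,m_{j_a}$. There are $C_a!/j_a!$ ways to place $C_a-j_a$ given edges in the slots. The product of these two quantities is proportional to $f_a(C_a-j_a)$. So the projection $M$ of $\hat M$ to the original graph has law $\mu_\gamma$.

Regard $h$ as a function of $\hat M$, and assume it is not identically zero. Given $\xi$, the matching $\hat M$ follows a monomer–dimer law, with activities $\gamma_e/\xi_a$ at the slots. Lemma 5 applies with $R=BK/\alpha$ and $\kappa=\alpha e^{-L}$. Let $\mathcal E_\xi$ be the corresponding form. Its average over $\xi$ is $\mathcal E(h)$.

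Put $\psi(\xi)^2=\mathbb E[h^2\mid\xi]$. The chain rule and Lemma 5(b) give

$$\mathrm{Ent}(h^2)\le\Lambda_0\,\mathcal E(h)+\mathrm{Ent}(\psi^2). \tag{12}$$

The density of $\xi$ is proportional to $Y(\xi)\prod_ag(\xi_a)$, where

$$Y(\xi)=\sum_{\hat M}\prod_{e\in\hat M}\gamma_e\prod_a\xi_a^{j_a}.$$

We claim that $Y$ is log-concave. Suppose all $\xi_a$ have positive imaginary part. Choose a unit complex number $z$ with argument just below $\pi/2$. In (F3), assign $z$ to each impression, $\xi_a/z$ to each slot of $a$, and $1/z$ to each remaining vertex. All these values have positive real part.

The difference between the numbers of free vertices on the two sides is the same for every matching. So the polynomial in (F3) equals a power of $z$ times $Y(\xi)$, and hence $Y(\xi)\neq0$. The claim follows from (F4).

The factors $e^{-\alpha\xi_a^2}$ now allow us to apply (F5):

$$\mathrm{Ent}(\psi^2)\le\alpha^{-1}\,\mathbb E|\nabla\psi|^2. \tag{13}$$

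It remains to bound the gradient. Conditionally on $\xi$,

$$\partial_a(\psi^2)=\xi_a^{-1}\sum_{v\text{ slot of }a}\mathrm{Cov}\big(h^2,\mathbf 1[v\text{ free}]\big).$$

Apply Pinsker's inequality to the law of $X_v$, with and without the density $h^2/\psi^2$. This gives

$$\mathrm{Cov}\big(h^2,\mathbf 1[v\text{ free}]\big)^2\le\tfrac12\psi^2\,\mathrm{Ent}\big(\mathbb E[h^2\mid X_v]\big).$$

By Cauchy–Schwarz over the at most $B$ slots of each advertiser, and by Lemma 5(a),

$$|\nabla\psi|^2\le B\alpha^{-2}\Lambda_0\,\mathcal E_\xi(h).$$

Substituting into (13) and (12) proves the lemma with $\Lambda=(1+B\alpha^{-3})\Lambda_0$. □

**Proof of Theorem 2.** By Lemma 2(c), deleting the edges of activity at most $e^{-L}$ changes $\mu_\gamma$ negligibly. On the remaining graph, Algorithm 1 runs a Markov chain with the following moves:

- each present edge is deleted at rate one;
- when $i$ is free, the edge $e=ia$ is inserted at rate $\gamma_ef_a(d_a+1)/f_a(d_a)$.

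This chain is reversible for $\mu_\gamma$, and its Dirichlet form is $\mathcal E$. The relative entropy of the empty starting state is $\ln Z_\gamma\le n\ln(1+2K)\le2nK$. Take

$$T=\Lambda\big(2L+\ln(2nK)\big).$$

By Lemma 6, (F2) and Pinsker's inequality, the state at time $T$ is within distance $e^{-L}$ of $\mu_\gamma$.

For the distributed implementation, each impression generates the proposals on its edges and sends them to the advertisers concerned. A proposal can be decided in $O(1)$ rounds once all earlier proposals at its non-large endpoints have been decided. A large advertiser has no effect on any decision.

Call a sequence of proposals a *chain* if its times increase and consecutive proposals share an endpoint that is not large. The expected number of chains of length $\ell$ is at most

$$n(4KT)^\ell/\ell!\le n(4eKT/\ell)^\ell .$$

For $\ell=\lceil30KT\rceil+L$, this is at most $ne^{-L}$. The proposals on one edge form a chain, so $O(\ell)$ rounds suffice to send and decide all proposals, except with negligible probability. Proposals that are undecided at that deadline are rejected, which violates no capacity.

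Finally, keeping $O(L)$ bits of each time and probability changes the outcome with negligible probability. □

### 4.4. Counting and perfect matchings: Proofs of the corollaries

In this section all capacities are one, so $\mu$ is supported on matchings. We work on the event of Lemma 3.

**Proof of Corollary 1.** Take $r_e=\ln w_e$ and $\lambda=1$, so that the desired quantity is $\mathrm{OPT}$. Raising $\lambda$ to $\epsilon r_{\max}/n^2$, if necessary, changes it by a factor of at most $1+\epsilon$.

By (8), (9) and $\mathrm{Val}(\mu)\le\mathrm{OPT}$, we have $\Psi=(1\pm O(\epsilon))\mathrm{OPT}$. The prices are known. By (2), it therefore suffices to estimate $\ln Z$ within $O(\epsilon N)$. We use the identity

$$\ln Z=\int_0^1\mathbb E_{\mu_{t\gamma}}|M|\,\frac{dt}{t}.$$

By Lemma 2(c), the integrand is at most $2\sum_e\gamma_e\le16N/\epsilon^2$. So the interval $[0,\epsilon^3]$ contributes $O(\epsilon N)$.

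On the rest of the interval, $|M|/t$ lies in $[0,N/\epsilon^3]$, and Theorem 2 applies to $t\gamma$. Averaging $O(L/\epsilon^8)$ independent samples with $t$ uniform gives error $O(\epsilon N)$ with high probability. Take $\epsilon$ to be a sufficiently small constant times $\delta$. □

**Proof of Corollary 2.** Put $t=8n(U+\ln n)$, $r_e=t+\ln w_e$ and $\lambda=1$. Choose $1/\epsilon=\lceil52n\,r_{\max}\rceil$. Then $J=0$, so $\hat r=r$. By (10),

$$t\Big(\frac n2-\frac18\Big)\le(1-13\epsilon)\,\mathrm{OPT}\le\mathrm{Val}(\mu)\le t\,\mathbb E|M|+n(U+\ln n)=t\Big(\mathbb E|M|+\frac18\Big).$$

Hence $M$ is perfect with probability at least $3/4$.

Every perfect matching pays the same total price. So, conditioned on being perfect, $M$ has probability proportional to $\prod_{e\in M}w_e$. Increase $L$ by $O(\log(1/\zeta))$, take $O(\log(2/\zeta))$ draws, and return the first perfect one. □

## References

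Agrawal, S., Mirrokni, V., and Zadimoghaddam, M. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *ICML*, 2018.

Bakry, D. and Émery, M. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, 1985.

Barvinok, A. Brunn–Minkowski inequalities for contingency tables and integer flows. *Advances in Mathematics*, 211, 2007.

Borell, C. Complements of Lyapunov's inequality. *Mathematische Annalen*, 205, 1973.

Chen, X., Feng, W., Ju, Z., Miao, T., Yin, Y., and Zhang, X. Faster mixing of the Jerrum–Sinclair chain. In *FOCS*, 2025.

Chen, X., Guo, H., Vigoda, E., and Yang, X. An $\tilde O(n^3)$-time FPRAS for the permanent. arXiv:2609.20717, 2026.

Chen, Z. and Gu, Y. Fast sampling of $b$-matchings and $b$-edge covers. In *SODA*, 2024.

Cohen, E. and Roghani, M. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024, 2026.

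Diaconis, P. and Saloff-Coste, L. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6, 1996.

Duan, R. and Pettie, S. Linear-time approximation for maximum weight matching. *J. ACM*, 61, 2014.

Feng, W., Hayes, T. P., and Yin, Y. Distributed Metropolis sampler with optimal parallelism. In *SODA*, 2021.

Grunewald, N., Otto, F., Villani, C., and Westdickenberg, M. G. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.*, 45, 2009.

Gurvits, L. On multivariate Newton-like inequalities. In *Advances in Combinatorial Mathematics*. Springer, 2009.

Harris, D. G., Kolmogorov, V., Liu, H., Yin, Y., and Zhang, Y. Near-optimal parallel approximate counting via sampling. arXiv:2604.01263, 2026.

Heilmann, O. J. and Lieb, E. H. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25, 1972.

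Huang, S.-E. and Su, H.-H. $(1-\epsilon)$-approximate maximum weighted matching in $\mathrm{poly}(1/\epsilon,\log n)$ time in the distributed and parallel settings. In *PODC*, 2023.

Jerrum, M. and Sinclair, A. Approximating the permanent. *SIAM J. Comput.*, 18, 1989.

Jerrum, M., Sinclair, A., and Vigoda, E. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 51, 2004.

Jiang, L. and Walrand, J. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. *IEEE/ACM Trans. Networking*, 18, 2010.

Kahn, J. and Kayll, P. M. On the stochastic independence properties of hard-core distributions. *Combinatorica*, 17, 1997.

Łącki, J., Mitrović, S., Ramachandran, S., and Sheu, W.-H. Faster MPC algorithms for approximate allocation in uniformly sparse graphs. arXiv:2506.04524, 2025.

Liu, C. and Meng, B. A simplified proof of the FPRAS for counting perfect matchings. arXiv:2610.26803, 2026.

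Miao, T. and Yin, Y. Sampling matchings in near-linear time. arXiv:2609.21936, 2026.

Yoshida, Y. and Zhang, Z. Low-sensitivity matching via sampling from Gibbs distributions. arXiv:2511.16918, 2025.
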